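\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{\bf Steering to regular targets for systems with singular,
completely monotone memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
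A viscoelastic body with a smooth memory kernel inherits exact boundary
controllability from the wave equation. A singular kernel, like that of the
fractional Zener law, can damp high frequencies so strongly that no Sobolev
space of targets is reachable.

We consider every nonzero completely monotone relaxation kernel, in any
dimension, assuming that the wave equation is controllable from the active
part of the boundary. If the speed of propagation is finite, then at every
time larger than the elastic control time $T_0$ we reach all the targets which
are regular enough to compensate the attenuation over a time longer than
$T_0$. Each further derivative of the target gives a time derivative of the
control. Both thresholds are optimal for the string, and for positively curved
convex bodies controlled on the whole boundary, unless the attenuation grows
at most logarithmically. If the speed is infinite, then no nonzero pair of
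finite sums of eigenfunctions is reachable.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with smooth
boundary and let $\Gamma\ne\emptyset$ be relatively open in $\partial\Omega$.
Our subject is the system
\begin{equation}\label{eq:sys}
\begin{cases}
w'(x,t)=\nu\Delta w(x,t)+\int_0^tN(t-s)\Delta w(x,s)\dd s\,,\qquad w(x,0)=0\,,\\
w=f\ \text{ on }\Gamma\,,\qquad w=0\ \text{ on }\partial\Omega\setminus\Gamma\,.
\end{cases}
\end{equation}
The control $f$ takes values in $U=L^2(\Gamma)$. Throughout, $\nu\ge0$ and the
relaxation kernel is completely monotone, integrable near $0$ and not
identically zero:
\[
N(t)=\int_{[0,\infty)}e^{-rt}\dd\mu(r)\,,\qquad \mu\ge0\,,\qquad
0<\int\frac{\dd\mu(r)}{1+r}<\infty\,.
\]
We say that the \emph{speed is finite} when $\nu=0$ and $N(0)<\infty$, and
\emph{infinite} otherwise; see \cite{Pruss,SH} for the justification of these
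terms. In the first case we rescale time so that $N(0)=1$. The equation is then
\[
w''=\Delta w+\int_0^tM(t-s)\Delta w(s)\dd s\,,\qquad M=N'\,,
\]
where $M$ is integrable but may be unbounded at $0$.

A target $(\xi,\eta)$ is \emph{reached} at time $T$ if $w(T)=\xi$ and
$w'(T)=\eta$. Let $T_0$ be the infimum of the times at which the wave equation
(the case $\nu=0$, $N\equiv1$) reaches all of $L^2(\Omega)\times H^{-1}(\Omega)$
with square integrable controls. It is finite under the geometric control
condition \cite{BLR}. If $M$ is smooth up to $t=0$, the system with memory
reaches the same space at every $T>T_0$, see \cite{Kim,Pbook,Psharp}. Pandolfi
and Triulzi \cite{PT} showed for the string that a target in $H^1_0\times L^2$
then has a steering control in $H^1_0(0,T)$. For a singular kernel the first
question is whether a regular target has any steering control at all.

The answer is stated in terms of the \emph{attenuation} $a$ of the material:
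\[
K(s)=\nu+\int\frac{\dd\mu(r)}{s+r}\,,\qquad
\kappa(s)=\frac{\sqrt s}{\sqrt{K(s)}}\,,\qquad a(y)=\re\kappa(iy)\,.
\]
A plane wave of frequency $y$ loses the factor $e^{-a(y)}$ per unit length. Let
$\{\Phi_n\}$ be a real orthonormal basis of eigenfunctions of the Dirichlet
operator $A=-\Delta$, with eigenvalues $\lambda_n^2$. For $\tau\ge0$ and an
integer $k\ge0$, let $X^k_\tau$ be the space of the pairs
$\xi=\sum\xi_n\Phi_n$, $\eta=\sum\eta_n\Phi_n$ such that
\[
\|(\xi,\eta)\|^2_{X^k_\tau}=\sum_n e^{2\tau a(\lambda_n)}
\left(\lambda_n^{2k}|\xi_n|^2+\lambda_n^{2k-2}|\eta_n|^2\right)<\infty\,.
\]
Thus $X^0_0=L^2\times H^{-1}$ and $X^1_0=H^1_0\times L^2$. The main result is:

\begin{theorem}\label{teo:main}
Let $\nu=0$, $N(0)=1$ and $T_0<\infty$. Let $T>T_0$, $\tau>T_0$ and $k\ge0$.
Every $(\xi,\eta)\in X^k_\tau$ is reached at time $T$ by a control
$f\in H^k(0,T;U)$ which vanishes near $t=0$ and satisfies
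$\|f\|_{H^k}\le C\|(\xi,\eta)\|_{X^k_\tau}$. If $k\ge1$, this control belongs
also to $H^1_0(0,T;U)$.
\end{theorem}

The next theorem shows that the exponential weight is needed.

\begin{theorem}\label{teo:sharp}
Let $\nu=0$, $N(0)=1$ and $\limsup_{y\to\infty}a(y)/\log y=\infty$. Suppose
that, for some $k$, every element of $X^k_\tau$ is reached at time $T$ by a
control in $L^2(0,T;U)$. Then $\min\{T,\tau\}$ is at least the length of every
segment contained in $\Omega$. If $\Omega=(0,\pi)$ and $\Gamma=\{0\}$, then
$\min\{T,\tau\}\ge2\pi$.
\end{theorem}

We have $T_0=2\pi$ for this string. We have $T_0=\operatorname{diam}\Omega$
when $\Omega$ is convex with positively curved boundary and
$\Gamma=\partial\Omega$. In these two cases, and for the kernels of
Theorem~\ref{teo:sharp}, neither threshold in Theorem~\ref{teo:main} can be
lowered. We do not claim this for general $(\Omega,\Gamma)$.

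Finite speed is needed too.

\begin{theorem}\label{teo:inf}
Let the speed be infinite, $T>0$ and $f\in L^2(0,T;U)$. Suppose that
$P(\Delta)w(T)=P(\Delta)w'(T)=0$ on a nonempty open set $O\subset\Omega$, for
some polynomial $P\ne0$. Then $f=0$.
\end{theorem}

The choice $P=1$ shows that displacement and velocity at one instant, on any
open set, determine the control. The choice $P(z)=\prod_{n\le m}(z+\lambda_n^2)$
and Theorem~\ref{teo:main} give:

\begin{corollary}
Let $T_0<\infty$. The following properties of \eqref{eq:sys} are equivalent:
\begin{enumerate}
\item the speed is finite;
\item there is a time at which all pairs of finite sums of eigenfunctions are
reachable;
\item one nonzero pair of finite sums of eigenfunctions is reachable at some
time.
\end{enumerate}
\end{corollary}

Section~\ref{sec:prel} contains the common preliminaries. The three theorems
are proved in Sections~\ref{sec:main}, \ref{sec:sharp} and~\ref{sec:inf}.

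Some comments are in order. The attenuation is bounded exactly when $M(0)$ is
finite. In that case $X^k_\tau=X^k_0$, and Theorem~\ref{teo:main} with $k=1$
contains the result of \cite{PT} for completely monotone kernels. For regular
kernels, Pandolfi \cite{Psmooth} obtained the cases $k=1,2$ in every dimension,
with controls in $H^k_0$. He also showed that for $k\ge3$ such controls can lead
outside $X^k_0$. These proofs treat the memory as a compact perturbation of the
wave equation, and the survey \cite{Pover} leaves singular kernels aside.

The case of interest here is that of unbounded attenuation, where the memory
damps the wave fronts (see \cite{HR,Pruss} and, for geometric optics, the recent
paper \cite{GS}). The standard example is the fractional Zener law:
\[
sK(s)=\frac{s^\alpha+\vartheta}{s^\alpha+1}\,,\qquad
a(y)\sim\frac{1-\vartheta}{2}\,\sin\frac{\pi\alpha}{2}\;y^{1-\alpha}
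\qquad(0<\alpha<1,\ 0\le\vartheta<1)\,.
\]
By Theorem~\ref{teo:sharp}, no space $X^k_0$ is reachable. By
Theorem~\ref{teo:main}, compactly supported targets of Gevrey order less than
$1/(1-\alpha)$ are reachable at every $T>T_0$. We know of no earlier exact
reachability theorem under boundary control for this model. Among the negative
results for infinite speed we recall the lack of spectral controllability of the
Kelvin--Voigt string \cite{RR}, and the lack of controllability to rest or to
zero in \cite{IP,Pfrac}.

We prove Theorem~\ref{teo:main} by the change $p=\kappa(s)$ of the Laplace
variable. This is a form of subordination \cite{Pruss} and of control
transmutation \cite{Miller}. The closest precedent is \cite{EZheat}, where
transmutation from the wave equation gives an exponentially weighted space of
reachable states of the heat equation. The new difficulty is that the change of
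variable preserves the final displacement but not the final velocity. It leads
to a control problem for the wave equation with a final condition which is
nonlocal in time, and this problem has to be solved with ultradifferentiable
controls.

\section{The function $\kappa$ and the solutions}\label{sec:prel}

We write $\hat g(s)=\int_\R e^{-st}g(t)\dd t$ and $\CC_+=\{\re s>0\}$. Pairings
$\langle\cdot,\cdot\rangle$ are bilinear. Controls and targets may be complex,
since we can take real parts at the end.

If $0<\arg s<\pi$, then $-\arg s\le\arg K(s)\le0$. Hence
\begin{equation}\label{eq:arg}
\tfrac12\arg s\le\arg\kappa(s)\le\arg s\,.
\end{equation}
On $(0,\infty)$ the function $\kappa(x)/\sqrt x$ is positive and nondecreasing.
So $\kappa$ is a complete Bernstein function with $\kappa(0+)=0$, as is known in
viscoelasticity \cite{SH}. By \cite[Theorem~6.2]{SSV},
\begin{equation}\label{eq:rep}
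\kappa(s)=c_0s+\beta(s)\,,\qquad
\beta(s)=\int_{(0,\infty)}\frac{s}{s+r}\dd\rho(r)\,,\qquad
\int\frac{\dd\rho(r)}{1+r}<\infty\,,
\end{equation}
with $\rho\ge0$. The number $c_0=\lim_{x\to\infty}(xK(x))^{-1/2}$ is $1$ if the
speed is finite and $0$ if it is infinite. For $s\in\CC_+$, formula
\eqref{eq:rep} gives
\begin{equation}\label{eq:kest}
\re\kappa(s)\ge\kappa(\re s)\,,\qquad \re\beta(s)\ge\tfrac12a(|s|)\,,\qquad
|\kappa(s)|\le\sqrt2\,\kappa(|s|)\,.
\end{equation}
It also gives
\begin{equation}\label{eq:a}
a(y)=\int\frac{y^2}{y^2+r^2}\dd\rho(r)\,,\qquad
\int_1^\infty\frac{a(y)}{y^2}\dd y<\infty\,,\qquad a(y)=o(y)\,.
\end{equation}
For $y>0$, $a(y)$ is nondecreasing and $a(y)/y^2$ is nonincreasing. So $\sqrt a$
is subadditive, and
\begin{equation}\label{eq:sub}
a(x+y)\le(1+\epsilon)a(x)+(1+1/\epsilon)a(y)\qquad(x,y\in\R,\ \epsilon>0)\,.
\end{equation}

\begin{lemma}\label{lem:inv}
For $p\in\CC_+$ the equation $\kappa(s)=p$ has exactly one solution
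$s=\sigma(p)$ in $\CC\setminus(-\infty,0]$. The function $\sigma$ is
holomorphic, $\im\sigma(p)$ has the sign of $\im p$, and $\sigma$, $\sigma'$ are
polynomially bounded on every half plane $\re p\ge c>0$.

If the speed is finite, there is $R_0\ge2$ such that $\sigma$ extends
holomorphically to the set $|p|\ge R_0$, $|\arg p|\le3\pi/4$. There $\sigma(p)$
is the only solution with $|\arg s|\le5\pi/6$, and $\sigma(p)/p\to1$,
$\sigma'(p)\to1$ as $p\to\infty$.
\end{lemma}

\begin{proof}
Let $2|\arg p|<\theta<\pi$. For $|\arg s|\le\theta$ the numbers $\nu$ and
$1/(s+r)$ lie in a sector of opening $\theta$, so $|\kappa(s)|$ is comparable
with $\kappa(|s|)$. Consider the region $|\arg s|\le\theta$, $1/R\le|s|\le R$,
with $R$ large. On its two arcs, the real parts of $\log\kappa(s)-\log p$ and of
$\log s$ have the same sign. By \eqref{eq:arg}, so do their imaginary parts on
the two segments. By the argument principle, $\log\kappa-\log p$ has exactly one
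zero in the region, and this zero is simple. The sign of $\im\sigma$ follows
from \eqref{eq:arg}. The bounds follow from the Herglotz representation of
$\sqrt\sigma$, which has positive real part.

If $c_0=1$, then $\kappa(s)/s\to1$ and $\kappa'(s)\to1$ as $s\to\infty$ in
$|\arg s|\le5\pi/6$, by \eqref{eq:rep}. The last assertions follow from
Rouch\'e's theorem.
\end{proof}

When the speed is finite, $\cC$ denotes the boundary of
$\{|p|>R_0,\ |\arg p|<2\pi/3\}$, oriented upwards.

Let $\psi_n\in U$ be the interior normal derivative of $\Phi_n$ on $\Gamma$. We
recall that $\|\psi_n\|\le C\lambda_n$ and $\sum\lambda_n^{-d-1}<\infty$. For a
$U$-valued function $f$ we put $f_n=\langle f,\psi_n\rangle$. Let
$e^{-t}f\in L^2(0,\infty;U)$, with $f=0$ for $t<0$. The solution
$w=\sum w_n\Phi_n$ of \eqref{eq:sys} is defined by
\begin{equation}\label{eq:wn}
\hat w_n(s)=\frac{\hat f_n(s)}{\kappa(s)^2+\lambda_n^2}\,.
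\end{equation}
Thus $\Delta\hat w=\kappa^2\hat w$, with boundary datum $\hat f$. For
$\re s\ge1$ we have
\[
c|s|^{1/2}\le|\kappa(s)|\le C|s|\,,\qquad
|\kappa^2+\lambda_n^2|=|\kappa+i\lambda_n|\,|\kappa-i\lambda_n|
\ge\kappa(1)\max\{|\kappa|,\lambda_n\}\,.
\]
The harmonic extension $f\mapsto\sum\lambda_n^{-2}f_n\Phi_n$ is bounded and
injective from $U$ to $L^2(\Omega)$. Hence
$\|\hat w(s)\|_{L^2}\le C|s|\,\|\hat f(s)\|$. For $\varphi\in C_c^\infty(\Omega)$
and every $j$ we obtain
\begin{equation}\label{eq:int}
|\langle\hat w(s),\varphi\rangle|
=|\kappa(s)|^{-2j}|\langle\hat w(s),\Delta^j\varphi\rangle|
\le C_j|s|^{1-j}\|\hat f(s)\|\,\|\Delta^j\varphi\|_{L^2}\,.
\end{equation}
So $w$ is a smooth function of $t$ with values in the distributions on $\Omega$.
This defines $w(T)$ and $w'(T)$ in all cases, and they depend only on the
restriction of $f$ to $(0,T)$.

If the speed is finite, then also
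$|\hat w_n(s)|\le C\lambda_n^2|s|^{-2}\|\hat f(s)\|$. So $w_n\in C^1$, and the
series of $w(T)$ and $w'(T)$ converge as distributions. In this case we
understand the final condition in the stronger sense used in \cite{PT}:
$w_n(T)=\xi_n$ and $w_n'(T)=\eta_n$ for every $n$.

\section{The proof of Theorem~\ref{teo:main}}\label{sec:main}

Here $\kappa(s)=s+\beta(s)$. We fix $T_1$, $\tau_1$ and $\varepsilon\in(0,1)$
such that
\[
T_0+3\varepsilon<T_1<T\,,\qquad T_1<\tau_1<\tau\,.
\]
We first introduce the spaces of controls. Then we reduce the theorem to a
problem for the wave equation, which is solved in Section~\ref{sub:solv}.

Let $\cH^k_\tau$ be the space of the functions $g\in L^2(\R)$, scalar or
$U$-valued, for which $(1+|y|)^ke^{\tau a(y)}\hat g(iy)$ is square integrable,
with the corresponding norm. Put $\omega(y)=a(y)+\log(1+|y|)$. Let $\cG$ be the
class of the compactly supported functions such that
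$\|\hat g(iy)\|\le C_me^{-m\omega(y)}$ for every $m$. By \eqref{eq:sub}, $\cG$ is
stable under products, derivatives, affine changes of $t$, and convolution with
compactly supported distributions.

The class $\cG$ contains even nonnegative functions with integral $1$ and
arbitrarily small support. The construction is classical. By \eqref{eq:a} there
are integers $m_j$ with $m_j/\omega(2^{j+1})\to\infty$ and
$\sum m_j2^{-j}<\infty$. For all $j\ge j_0$, convolve $m_j$ copies of the uniform
probability density on $[-e2^{-j},e2^{-j}]$. The transform of the result has
modulus at most $e^{-m_j}$ for $|y|\ge2^j$.

So $\cG$ contains cut-off functions $\chi$. Writing $g=\chi g$, we see that a
compactly supported function which belongs to every $\cH^k_\tau$ is in $\cG$. We
put $X^\infty=\bigcap_{k,\tau}X^k_\tau$.

\begin{lemma}\label{lem:PW}
If $g\in\cH^k_\tau$ vanishes for $t<t_0$, then
$(1+p)^ke^{\tau\beta(p)+t_0p}\hat g(p)$ belongs to the Hardy space
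$\mathbb H^2(\CC_+)$. If moreover $g\in\cG$, this function is bounded.
\end{lemma}

\begin{proof}
Each function $\re\,(p/(p+r))$ is bounded and harmonic in $\CC_+$. So $\re\beta$
is the Poisson integral of $a$, and $(1+p)^{-k}e^{-\tau\beta(p)}$ is an outer
function. The quotient of $e^{t_0p}\hat g\in\mathbb H^2$ by an outer function is
in $\mathbb H^2$, or is bounded, as soon as its boundary values are square
integrable, or bounded \cite[Ch.~II]{Garnett}.
\end{proof}

Let $L_*$ be the distribution supported in $[0,\infty)$ whose Laplace transform
is $\sigma(p)/p$. For a scalar $\chi\in\cG$ we have
\begin{equation}\label{eq:chiL}
\widehat{\chi L_*}(iy)=\frac1{2\pi i}\int_{\re p=R_0}
\hat\chi(iy-p)\frac{\sigma(p)}p\dd p\,.
\end{equation}
This function is bounded, and it tends to $\chi(0)$ as $|y|\to\infty$ by
dominated convergence.

If $\supp\chi\subset[t_0,t_1]$ with $t_0>0$, then $\chi L_*\in\cG$. Indeed,
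Lemma~\ref{lem:PW}, applied to $\chi(\pm t)$, and \eqref{eq:kest} give
\[
|\hat\chi(z)|\le C_me^{-2m\omega(|z|)}\max\{e^{-t_0\re z},e^{-t_1\re z}\}\,.
\]
We can therefore move the path in \eqref{eq:chiL} to $\cC$. Since
$\omega(y)\le2\omega(|iy-p|)+2\omega(|p|)$, the result is bounded by a constant
times
\[
e^{-m\omega(y)}\int_{\cC}e^{2m\omega(|p|)-t_0|p|/2}\,|\mathrm dp|\,,
\]
and the last integral is finite.

We put $L=\chi L_*$, where $\chi\in\cG$ equals $1$ on $[-1,T_1+1]$. With a second
cut-off at $0$ we obtain
\begin{equation}\label{eq:split}
L=L_0+L_1\,,\qquad \supp L_0\subset[0,\varepsilon/2]\,,\qquad
\lim_{|y|\to\infty}\hat L_0(iy)=1\,,\qquad L_1\in\cG\,.
\end{equation}

Let $G\in L^2(\R;U)$ be supported in $[-T_1,1]$. Under the control $G$, the wave
equation starting from rest has at time $0$ the state
$\cE G=(\cE_1G,\cE_2G)$, where
\[
(\cE_1G)_n=-\int_{-\infty}^0\frac{\sin\lambda_nt}{\lambda_n}\,G_n(t)\dd t\,,\qquad
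(\cE_2G)_n=\int_{-\infty}^0\cos(\lambda_nt)\,G_n(t)\dd t\,.
\]
The map $\cE$ is bounded with values in $X^0_0$ (see \cite[Ch.~2]{Pbook}). The
nonlocal final state mentioned in the introduction is
\[
\cV G=\bigl(\cE_1G,\ \cE_2(L*G)\bigr)\,.
\]

\begin{lemma}\label{lem:trans}
Let $G\in\cH^k_{\tau_1}$ be supported in $[-T_1,1]$. The formula
\begin{equation}\label{eq:f}
\hat f(s)=e^{-sT}\kappa'(s)\,\hat G(\kappa(s))
\end{equation}
defines a control $f$, with $e^{-t}f\in H^k(\R;U)$ and $f=0$ for $t<T-T_1$, which
steers \eqref{eq:sys} to $\cV G$ at time $T$. If $k\ge1$, then $f(T)=G(0)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:PW},
\[
\hat G(p)=(1+p)^{-k}e^{T_1p-\tau_1\beta(p)}\Theta(p)\,,\qquad
\Theta\in\mathbb H^2(\CC_+)\,.
\]
Let $s\in\CC_+$ and $p=s+\theta\beta(s)$ with $0\le\theta\le1$. Then
$\re p\ge\re s$. Moreover $(p+r)/(s+r)\to1$ as $s\to\infty$, uniformly in
$r\ge0$ and $\theta$. The identity
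\[
\re\frac p{p+r}=\frac{|p|^2+r\re p}{|p+r|^2}
\]
now gives $\re\beta(p)\ge(1-o(1))\re\beta(s)$. Since $\tau_1>T_1$,
\begin{equation}\label{eq:comp}
\re\bigl(T_1p-\tau_1\beta(p)\bigr)\le T_1\re s+C\,.
\end{equation}

Composition with a holomorphic map $\kappa:\CC_+\to\CC_+$ is bounded on
$\mathbb H^2(\CC_+)$ when $\re s/\re\kappa(s)$ is bounded \cite{EJ}. Here this
ratio is at most $1$, so $\Theta\circ\kappa\in\mathbb H^2$. On $\re s\ge1$ the
functions $\kappa'$ and $(1+s)/(1+\kappa)$ are bounded. By \eqref{eq:comp} with
$\theta=1$, the function $(1+s)^ke^{(T-T_1)s}\hat f(s)$ belongs to $\mathbb H^2$
of this half plane. The Paley--Wiener theorem gives the regularity and the
support of $f$.

For $j=0,1$, formula \eqref{eq:wn} and the substitution $p=\kappa(s)$ give
\[
w_n^{(j)}(T)=\frac1{2\pi i}\int_{\re s=R_0}
\frac{s^j\,\hat G_n(\kappa(s))}{\kappa(s)^2+\lambda_n^2}\,\kappa'(s)\dd s
=\frac1{2\pi i}\int_{\re p=R_0}
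\frac{\sigma(p)^j\,\hat G_n(p)}{p^2+\lambda_n^2}\dd p\,.
\]
To justify the change of path, join $s=R_0\pm iy$ to $\kappa(s)$ by a segment.
Its length is $o(y)$. On it $\|\hat G(p)\|\le Cy^{-k}$ by \eqref{eq:comp}, so the
integrand is $O(1/y)$.

The last integral is $(\cE_1G)_n$ for $j=0$. For $j=1$ it is $(\cE_2(L*G))_n$,
because $L*G=L_**G$ for $t<0$. If $k\ge1$, the same change of path in the
inversion formula for $f(T)$ gives $f(T)=G(0)$.
\end{proof}

We call $G$ \emph{balanced} if it is supported in $[-T_1,1]$ and if, on some
neighbourhood of $t=0$, $G$ is odd and $L*G$ is even. Balanced functions form a
vector space. We shall prove that for every $z\in X^k_\tau$ the following problem
has a solution:
\begin{equation}\label{eq:prob}
\cV G=z\,,\qquad G\in\cH^k_{\tau_1}\ \text{ balanced.}
\end{equation}

This implies the theorem. Lemma~\ref{lem:trans} provides the control, and
$f(T)=G(0)=0$ when $k\ge1$. As to the estimate, consider the pairs $(z,f)$ such
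that $f$ steers to $z$, vanishes on $(0,T-T_1)$ and, if $k\ge1$, vanishes at $T$.
They form a closed subspace of $X^k_\tau\times H^k(0,T;U)$ which projects onto
$X^k_\tau$, and we apply the open mapping theorem.

\subsection{The proof that problem \eqref{eq:prob} is solvable}\label{sub:solv}

There are four steps. We construct regular controls for the wave equation, we
learn how to balance them, we solve \eqref{eq:prob} up to a smoothing error, and
we remove the error.

\paragraph{Step 1: regular controls for the wave equation.}
\emph{There is a bounded linear map $\cS:X^0_0\to L^2(-T_1,-\varepsilon;U)$ with
$\cE\cS=I$, which is bounded from $X^{k'}_{\tau'}$ to $\cH^{k'}_{\tau''}$ for all
$k'$ and all $0\le\tau''<\tau'$.} In particular $\cS X^\infty\subset\cG$. For
Sobolev spaces, results of this kind are in \cite{DL,EZsmooth}.

Let $e^{it\cA}$ be the free wave group on $X^0_0$. The operator $\cA$ is
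selfadjoint, with eigenvalues $\pm\lambda_n$. Since $T_1-3\varepsilon>T_0$, the
map $\cE$ has a bounded right inverse $\cS_0$ with values in
$L^2(-T_1+\varepsilon,-2\varepsilon;U)$. If $g$ is in this space and $\phi$ is
supported in $[-\varepsilon,\varepsilon]$, then time invariance gives
\[
\cE(\phi*g)=\hat\phi(i\cA)\,\cE g\,.
\]
Choose such a $\phi\in\cG$, even, nonnegative and with integral $1$. Then
$\hat\phi(iy)\ge1/2$ for $|y|\le1$. For $j\in\mathbb Z$ let $z_j$ be the spectral
component of $z$ in $[j,j+1)$, and put
\[
g^{j}=\cS_0\bigl[\hat\phi(i(\cA-j))^{-1}z_j\bigr]\,,\qquad
\cS z=\sum_j\,(e^{ijt}\phi)*g^{j}\,.
\]
Then $\|g^j\|_{L^2}\le C\|z_j\|$, and $\cE$ maps the $j$-th term of the sum to
$z_j$.

Let $W_\tau(y)=(1+|y|)^{k'}e^{\tau a(y)}$ and let $b_j$ be the minimum of
$W_{\tau'}$ on $[j,j+1]$. By \eqref{eq:sub} and $\phi\in\cG$,
\[
W_{\tau''}(y)\,|\hat\phi(i(y-j))|\le Cb_j(1+|y-j|)^{-1}\,.
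\]
The Cauchy--Schwarz inequality and Plancherel's identity give
\[
\|\cS z\|^2_{\cH^{k'}_{\tau''}}\le C\sum_jb_j^2\|g^j\|_{L^2}^2
\le C\|z\|^2_{X^{k'}_{\tau'}}\,.
\]
The same computation without weights proves that the series converges in $L^2$
and that $\cS$ is bounded on $X^0_0$.

\paragraph{Step 2: a correction near the final time.}
\emph{For small $\delta>0$ there is a linear map $B_\delta:\cG\to\cG$ with these
properties: $B_\delta h$ is odd and supported in $[-3\delta,3\delta]$;
$h+L*B_\delta h$ is even on $(-\delta/2,\delta/2)$; and for fixed $h$,
$\|B_\delta h\|_{L^2}\to0$ as $\delta\to0$.}

If $u$ is supported in $[-2\delta,2\delta]$, then
$|\hat u(iy)|\le2\sqrt\delta\,\|u\|_{L^2}$. The function $\hat L(iy)-1$ is
bounded and tends to $0$ at infinity. Hence, uniformly for these $u$,
\begin{equation}\label{eq:small}
\|L*u-u\|_{L^2}\le o(1)\,\|u\|_{L^2}\qquad(\delta\to0)\,.
\end{equation}
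The same holds for the even part $L_e$ of $L$. So for small $\delta$ the equation
\[
L_e*u_\delta=\tfrac12\operatorname{sign}t\qquad\text{on }(-2\delta,2\delta)
\]
has a unique solution $u_\delta\in L^2(-2\delta,2\delta)$. It is odd by
uniqueness, and $\|u_\delta\|_{L^2}\le2\sqrt\delta$.

Let $\chi\in\cG$ be even, supported in $[-1,1]$ and equal to $1$ on
$[-1/2,1/2]$. Put
\[
h_\delta(t)=\chi(t/\delta)\,\frac{h(t)-h(-t)}2\,,\qquad
B_\delta h=-u_\delta*h_\delta'\,.
\]
Then $B_\delta h\in\cG$ is odd and has the required support. The odd part of
$L*B_\delta h$ is $L_e*B_\delta h$. On $(-\delta,\delta)$ it equals
$-\frac12\operatorname{sign}*h_\delta'=-h_\delta$, which cancels the odd part of
$h$ on $(-\delta/2,\delta/2)$. Finally $h'_\delta$ is bounded uniformly in
$\delta$, so $\|B_\delta h\|_{L^2}=O(\delta^{3/2})$.

\paragraph{Step 3: the solution up to a smoothing error.}
Fix a small $\delta<\varepsilon/3$. For $g\in L^2(-T_1,-\varepsilon;U)$ we have
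$L_1*g\in\cG$, and we put
\begin{equation}\label{eq:G}
G=g+v\,,\qquad v=B_\delta(L_1*g)\in\cG\,.
\end{equation}
Both $g$ and $L_0*g$ vanish for $t>-\varepsilon/2$. So $G$ is odd and $L*G$ is
even on $(-\delta/2,\delta/2)$.

The purpose of these symmetries is to replace the sharp cut at $t=0$ in $\cV$ by
a smooth one. Take $\theta$ with $\theta'\in\cG$, $\theta=1$ for $t\le-\delta/2$
and $\theta(t)+\theta(-t)=1$. If $F$ is even on $(-\delta/2,\delta/2)$, then
$\int_{-\infty}^0F=\int_\R\theta F$. So the $n$-th coefficients of $\cV G$ are
\begin{equation}\label{eq:cut}
-\int_\R\frac{\sin\lambda_nt}{\lambda_n}\,(\theta G)_n\dd t\,,\qquad
\int_\R\cos(\lambda_nt)\,\bigl(\theta\,(L*G)\bigr)_n\dd t\,.
\end{equation}
Here
\[
\theta G=g+\theta v\,,\qquad \theta\,(L*G)=L_0*g+\theta\,(L_1*g+L*v)\,.
\]
On the right sides, the terms which contain $\theta$ belong to $\cG$. Their
contribution to \eqref{eq:cut} is $O(e^{-m\omega(\lambda_n)})$ for every $m$, so
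it defines an element of $X^\infty$.

Let $\cE g=(\xi,\eta)$, so that
$\hat g_n(\pm i\lambda_n)=\eta_n\pm i\lambda_n\xi_n$. The contribution of $g$ and
$L_0*g$ to \eqref{eq:cut} is
\begin{equation}\label{eq:J}
\Bigl(\xi_n\,,\ \tfrac12\sum_\pm\hat L_0(\pm i\lambda_n)
(\eta_n\pm i\lambda_n\xi_n)\Bigr)\,.
\end{equation}
In the coordinates $(\lambda_n\xi_n,\eta_n)$ this is given by a matrix which
tends to the identity, by \eqref{eq:split}. Let $J$ act as \eqref{eq:J} for large
$n$ and as the identity on the remaining modes. Then $J$ is an automorphism of
every $X^{k'}_{\tau'}$, and
\[
\cV G=J\cE g+\cR g\,,\qquad \cR g\in X^\infty\,.
\]
Each coefficient of $\cR g$ is a continuous functional of $g\in L^2$. By the
closed graph theorem $\cR$ is bounded with values in $X^1_0$, hence compact with
values in $X^0_0$.

Now take $g=\cS J^{-1}z$ and put $\cQ=\cR\cS J^{-1}$. The balanced function
\eqref{eq:G} satisfies
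\begin{equation}\label{eq:par}
\cV G=z+\cQ z\,.
\end{equation}
The operator $\cQ$ is compact in $X^0_0$ and takes values in $X^\infty$. By
Step~1, $G\in\cH^k_{\tau_1}$ if $z\in X^k_\tau$, and $G\in\cG$ if
$z\in X^\infty$.

\paragraph{Step 4: every element of $X^\infty$ is attained.}
Let $Y$ be the space of the states $\cV G$ with $G\in\cG$ balanced. Formula
\eqref{eq:cut}, with $\theta$ adapted to $G$, shows that $Y\subset X^\infty$. We
prove $Y=X^\infty$ by a variant of the compactness--uniqueness argument of
\cite{BLR}.

By \eqref{eq:par}, $Y$ contains
\[
(I+\cQ)X^\infty=X^\infty\cap(I+\cQ)X^0_0\,.
\]
So $Y$ has finite codimension in $X^\infty$. If $G\in\cG$ is balanced, then so is
$G''$, and $G(0)=(L*G)'(0)=0$. Two integrations by parts give
$\cV G''=-A\cV G$, where $A$ acts on both components. Thus $AY\subset Y$.

Suppose that $Y\ne X^\infty$. Then $A$ acts on the finite dimensional space
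$X^\infty/Y\ne0$, and its transpose has an eigenvector. This is a linear
functional $\varkappa\ne0$ on $X^\infty$ which vanishes on $Y$ and on
$(A-q)X^\infty$, for some $q\in\CC$. The latter space consists of all the
elements of $X^\infty$ whose modes with $\lambda_n^2=q$ are zero. So
$q=\lambda^2$ is an eigenvalue, and
\[
\varkappa(\xi,\eta)=\sum_{\lambda_n=\lambda}(\alpha_n\xi_n+\tilde\alpha_n\eta_n)\,.
\]
This formula extends $\varkappa$ to $X^0_0$. With $\psi=\sum\alpha_n\psi_n$ and
$\tilde\psi=\sum\tilde\alpha_n\psi_n$, every balanced $G\in\cG$ satisfies
\begin{equation}\label{eq:ann}
\int_{-\infty}^0\Bigl[-\frac{\sin\lambda t}\lambda\,\langle G,\psi\rangle
+\cos(\lambda t)\,\langle L*G,\tilde\psi\rangle\Bigr]\dd t=0\,.
\end{equation}

If $g\in\cG$ is supported in $(-T_1,0)$, then $g+B_\delta(L*g)$ is balanced and
tends to $g$ in $L^2$ as $\delta\to0$. By density, \eqref{eq:ann} holds for every
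$G\in L^2(-T_1,0;U)$. Take $G=\delta^{-1}\mathbf 1_{(-\delta,0)}u$ with $u\in U$.
By \eqref{eq:small}, $L*G-G$ tends to $0$ in the norm of $L^1(-\delta,0)$. So the
left side of \eqref{eq:ann} tends to $\langle u,\tilde\psi\rangle$. Hence
$\tilde\psi=0$, and then \eqref{eq:ann} gives $\psi=0$. This means that
$\varkappa\circ\cE=0$, which is impossible since $\cE$ is surjective. So
$Y=X^\infty$.

Finally let $z\in X^k_\tau$. Take $G$ as in \eqref{eq:par}, and a balanced
$\tilde G\in\cG$ with $\cV\tilde G=\cQ z$. Then $G-\tilde G$ solves
\eqref{eq:prob}, and Theorem~\ref{teo:main} is proved.

\section{The proof of Theorem~\ref{teo:sharp}}\label{sec:sharp}

We test the solution against a wave packet which travels along a segment. We may
assume that the segment is $\{te_1:0\le t\le\ell\}\subset\Omega$. Let
$\chi\in C_c^\infty(\Omega)$ equal $1$ on its $\delta$-neighbourhood. By the open
mapping theorem, every $(0,\eta)\in X^k_\tau$ has a steering control with
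\begin{equation}\label{eq:cost}
\|f\|_{L^2}\le C\|(0,\eta)\|_{X^k_\tau}\,.
\end{equation}
We extend $f$ by zero for $t>T$.

\paragraph{Step 1: plane waves.}
Let $\zeta\in\R^d$, with $\varrho=|\zeta|$ large. From
$\Delta\hat w=\kappa^2\hat w$ we get
\[
(\kappa^2+\varrho^2)\langle\hat w,\chi e^{ix\cdot\zeta}\rangle
=\langle\hat w,[\Delta,\chi]e^{ix\cdot\zeta}\rangle\,.
\]
Since $\eta=w'(T)-\sigma(i\varrho)w(T)$, it follows that
\begin{equation}\label{eq:plane}
\langle\eta,\chi e^{ix\cdot\zeta}\rangle
=\int_0^TZ(t,\varrho)\langle w(T-t),[\Delta,\chi]e^{ix\cdot\zeta}\rangle\dd t\,,
\qquad\hat Z(s,\varrho)=\frac{s-\sigma(i\varrho)}{\kappa(s)^2+\varrho^2}\,.
\end{equation}
Move the inversion integral for $Z$ to $\cC$. By Lemma~\ref{lem:inv}, only the
pole $\sigma(-i\varrho)$ is crossed. So
\[
Z(t,\varrho)=\gamma(\varrho)e^{t\sigma(-i\varrho)}+Z_0(t,\varrho)\,,\qquad
\gamma(\varrho)=\frac{\sigma(i\varrho)-\sigma(-i\varrho)}{2i\varrho}\,
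\sigma'(-i\varrho)\,,
\]
where $Z_0$ is the integral along $\cC$. Both $\gamma$ and $Z_0$ are holomorphic
for large $\varrho$ in the sector $|\arg\varrho|<\pi/12$. There $\gamma$ is
bounded, and $|\hat Z|\le C/(|s|+|\varrho|)$ for $s\in\cC$. Hence
$|Z_0|\le C(1+|\log t|)$ for $0<t\le T$.

For real $\varrho\to\infty$ choose $y\sim\varrho$ with $\im\kappa(iy)=\varrho$.
Since $\sigma'\to1$,
\[
iy=\sigma(a(y)+i\varrho)=\sigma(i\varrho)+(1+o(1))a(y)\,.
\]
The monotonicity of $a(y)$ and $a(y)/y^2$ gives $a(y)\sim a(\varrho)$. Therefore
\begin{equation}\label{eq:damp}
\re\sigma(\pm i\varrho)=-(1+o(1))\,a(\varrho)\,.
\end{equation}

\paragraph{Step 2: the wave packet.}
Let $\lambda\to\infty$ and $\Lambda=\sqrt{\lambda\omega(\lambda)}$, so that
$\omega(\lambda)=o(\Lambda)$ and $\Lambda=o(\lambda)$. We use Ehrenpreis' cut-off
functions \cite[Theorem~1.4.2]{Hor}. These are functions $0\le\phi_m\le1$,
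supported in the unit ball, equal to $1$ on the ball of radius $1/2$, with
$|\partial^\alpha\phi_m|\le(Cm)^{|\alpha|}$ for $|\alpha|\le m$. Put
$\phi(\zeta)=\phi_m((\zeta-\lambda e_1)/\Lambda)$.

Let $b$ be holomorphic on the complex ball
$\mathcal B=\{|\zeta-\lambda e_1|\le2\Lambda\}$. By $m$ integrations by parts and
Cauchy's inequalities, the modulus of $\int e^{ix\cdot\zeta}b\,\phi\dd\zeta$ is at
most $C\Lambda^d(C_1m/(\Lambda|x|))^m\sup_{\mathcal B}|b|$. We choose
$m=\lfloor\delta\Lambda/(eC_1)\rfloor$ and obtain
\begin{equation}\label{eq:packet}
\Bigl|\int e^{ix\cdot\zeta}b(\zeta)\phi(\zeta)\dd\zeta\Bigr|
\le Ce^{-c\Lambda}\sup_{\mathcal B}|b|\qquad(|x|\ge\delta)\,.
\end{equation}
Put
\[
u(x)=\int e^{ix\cdot\zeta}\phi(\zeta)\dd\zeta\,,\qquad
u^t(x)=\int e^{ix\cdot\zeta}Z(t,|\zeta|)\phi(\zeta)\dd\zeta\,.
\]

We estimate $u^t$ on $\supp\nabla\chi$. Derivatives in $x$ only add powers of
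$\lambda$. By \eqref{eq:packet}, the part due to $Z_0$ is
$O((1+|\log t|)e^{-c\Lambda})$. For $t>\ell$, the other part is
$O(\lambda^de^{-(\ell-o(1))a(\lambda)})$ by \eqref{eq:damp}. For $t\le\ell$ we
write its exponential as
\[
e^{i(x-te_1)\cdot\zeta}\,e^{t(\sigma(-i\varrho)+i\zeta_1)}\,,\qquad
\varrho=\sqrt{\zeta\cdot\zeta}\,.
\]
The gradient of $\sigma(-i\varrho)+i\zeta_1$ is $o(1)$ on $\mathcal B$, and its
real part at the centre is negative. So the second factor is at most
$e^{o(\Lambda)}$ on $\mathcal B$. Since $|x-te_1|\ge\delta$, estimate
\eqref{eq:packet} gives $O(e^{-c\Lambda})$ again, with a smaller $c$.

By \eqref{eq:int} with $j=2$, we have
$|\langle w(t),\varphi\rangle|\le C\|f\|_{L^2}\|\varphi\|_{H^4}$ for $t\le T$.
Integrating \eqref{eq:plane} against $\phi$, we conclude that
\begin{equation}\label{eq:upper}
|\langle\eta,\chi u\rangle|\le C\lambda^C\|f\|_{L^2}
\Bigl(e^{-c\Lambda}+e^{-(\ell-o(1))a(\lambda)}\Bigr)\,.
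\end{equation}
The last term is absent if $T\le\ell$.

\paragraph{Step 3: the choice of the target.}
We have $\|u\|_{L^2}\le C\Lambda^{d/2}$, and $|u(x)|\ge c\Lambda^d$ for
$|x|\le1/\Lambda$. Hence
\[
\|\chi u\|_{L^2}\ge c\Lambda^{d/2}\,,\qquad
\|(A-\lambda^2)(\chi u)\|_{L^2}\le C\lambda\Lambda\|\chi u\|_{L^2}\,.
\]
Let $\Pi$ be the orthogonal projection on the modes
$\lambda_n\le\lambda+C_2\Lambda$. For a large fixed $C_2$, the second inequality
gives $\|\Pi(\chi u)\|\ge\frac12\|\chi u\|$. Take $\eta=\overline{\Pi(\chi u)}$.
Then $\langle\eta,\chi u\rangle=\|\eta\|^2$, $\|\eta\|\ge1$ for large $\lambda$,
and
\[
\|(0,\eta)\|_{X^k_\tau}\le C\lambda^ke^{(\tau+o(1))a(\lambda)}\|\eta\|\,.
\]
From \eqref{eq:cost} and \eqref{eq:upper} we get
\[
1\le C\lambda^Ce^{(\tau+o(1))a(\lambda)}
\Bigl(e^{-c\Lambda}+e^{-(\ell-o(1))a(\lambda)}\Bigr)\,.
\]
The contribution of $e^{-c\Lambda}$ tends to $0$. So the last term must be
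present, that is $T>\ell$. Along a sequence with $a(\lambda)/\log\lambda\to\infty$
we then obtain $\tau\ge\ell$.

For the string, the sine series of $w$ defines an extension to $(0,2\pi)$, odd
about $\pi$, which is the solution with boundary values $f$ and $-f$. We apply
Steps~1 and~2 to a segment $[x_0,x_0+\ell]\subset(0,2\pi)$ with $x_0<\pi$. In
Step~3 we replace $\chi u$ by the restriction of
$(\chi u)(x)-(\chi u)(2\pi-x)$ to $(0,\pi)$. This function belongs to the domain
of $A$. It satisfies the same two inequalities, because by \eqref{eq:packet} the
reflected term is negligible near $x_0$. Every $\ell<2\pi$ is allowed, and
Theorem~\ref{teo:sharp} is proved.

\section{The proof of Theorem~\ref{teo:inf}}\label{sec:inf}

Now $\kappa=\beta$. So $\kappa(x)=o(x)$, and $a(x)\to\infty$ because $\kappa$ is
unbounded. We extend $f$ by zero for $t>T$. We shall use repeatedly the following
form of the Paley--Wiener theorem: a function $h$ of exponential growth,
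supported in $[0,\infty)$, vanishes for $t<T$ if and only if $e^{sT}\hat h(s)$ is
polynomially bounded on some right half plane.

\paragraph{Step 1: two entire functions with common zeros.}
Let $\varphi\in C^\infty_c(O)$ and let $r>0$ be small. For $|x|\le r$ put
\[
u(x,t)=\langle P(\Delta)w(t),\varphi(\cdot-x)\rangle\,.
\]
This function is smooth, $\Delta\hat u=\kappa^2\hat u$, and $u=u'=0$ at $t=T$.
Let $h(t)$ be its mean on the sphere $|x|=r$, and let $H(s)=e^{sT}\hat h(s)$. By
\eqref{eq:int}, $H$ is rapidly decreasing in vertical strips of $\re s\ge1$. For
$j=0,1$ define
\[
F_j(p)=\frac1{2\pi i}\int_{\re s=\gamma}\frac{s^jH(s)}{\kappa(s)^2-p^2}\dd s\,,
\]
with any $\gamma\ge1$ such that $\kappa(\gamma)>|p|$. By \eqref{eq:kest} these are
even entire functions.

Let $e_m$ be the radial Dirichlet eigenfunctions of the ball $|x|<r$, with
eigenvalues $y_m^2$. The numbers $ry_m$ are the positive zeros of the Bessel
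function of order $d/2-1$, so the gaps $y_{m+1}-y_m$ are bounded. Green's formula
shows that $(\kappa^2+y_m^2)\int\hat u\,e_m\dd x$ is a nonzero constant times
$\hat h$. Since $u=u'=0$ at $t=T$,
\begin{equation}\label{eq:zeros}
F_0(iy_m)=F_1(iy_m)=0\qquad\text{for every }m\,.
\end{equation}

For $p\in\CC_+$ put $R(p)=F_1(p)-\sigma(p)F_0(p)$. The integrand of $R$ is the
product of $H(s)/(\kappa(s)+p)$ and of
\begin{equation}\label{eq:quot}
\frac{s-\sigma(p)}{\kappa(s)-p}
=\int_0^1\sigma'\bigl(p+\theta(\kappa(s)-p)\bigr)\dd\theta\,.
\end{equation}
By Lemma~\ref{lem:inv}, the quotient \eqref{eq:quot} is holomorphic, and
polynomially bounded in $(s,p)$ for $\re s\ge1$, $\re p\ge c>0$. So we can take
$\gamma=1$ in the integral for $R$, and $R$ is polynomially bounded on
$\re p\ge1$.

\paragraph{Step 2: infinite speed forces $R=0$.}
Let $x>0$ be large and $y=\kappa(x)$. We claim that
\begin{equation}\label{eq:dist}
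|\kappa(s)\pm iy|\ge a(x)/128\qquad(s\in\CC_+)\,.
\end{equation}
If $|s|\ge x/8$, then $\re\kappa(s)\ge a(x/8)/2\ge a(x)/128$ by \eqref{eq:kest}.
If $|s|\le x/8$, then $|\kappa(s)|\le\sqrt2\,\kappa(x/8)\le y/2$, while
$a(x)\le\sqrt2\,y$. This proves \eqref{eq:dist}.

On the disc with centre $iy$ and radius $D=a(x)/256$ we can therefore take
$\gamma=1$ in the definition of $F_j$. So $|F_j|\le C$ on this disc, with $C$
independent of $x$. The concentric disc of radius $D/8$ contains the point
$1+iy$ and at least $cD$ of the zeros \eqref{eq:zeros}. The Blaschke factor of
each of these zeros, relative to the larger disc, has modulus less than $1/2$ at
$1+iy$. The maximum principle gives $|F_j(1+iy)|\le Ce^{-ca(x)}$. Hence, for
large $y$,
\begin{equation}\label{eq:logR}
\log|R(1+iy)|\le C\log y-c\,a(\sigma(y))\,.
\end{equation}

Since $\kappa(x)/\sqrt x$ is nondecreasing, $\kappa'/\kappa\ge1/(2x)$. Moreover
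\[
\kappa(x)-x\kappa'(x)=\int\frac{x^2}{(x+r)^2}\dd\rho(r)\le a(x)\,.
\]
Therefore
\begin{equation}\label{eq:div}
\int_{\kappa(1)}^\infty\frac{a(\sigma(y))}{y^2}\dd y
=\int_1^\infty\frac{a(x)\kappa'(x)}{\kappa(x)^2}\dd x
\ge\frac12\int_1^\infty\Bigl(\frac1x-\frac{\kappa'(x)}{\kappa(x)}\Bigr)\dd x
=\infty\,,
\end{equation}
because $x/\kappa(x)\to\infty$. By \eqref{eq:logR} and \eqref{eq:div},
\[
\int_\R\frac{\log|R(1+iy)|}{1+y^2}\dd y=-\infty\,.
\]
For a polynomially bounded holomorphic function on $\re p\ge1$ this implies
$R=0$, see \cite[Ch.~II]{Garnett}.

\paragraph{Step 3: $w$ vanishes on $O\times[0,T]$.}
We have $F_1=\sigma F_0$. We show that $F_0=0$ by excluding a meromorphic
continuation of $\sigma$; for a fractional power a similar argument is in
\cite{LSY}. Suppose that $F_0\ne0$. Then $\sigma(p)=\Psi(p^2)$, where $\Psi$ is
meromorphic on $\CC$ and real on the real axis. For nonreal $q$ we have
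$\kappa(\Psi(q))^2=q$, and $\im\Psi(q)$ has the sign of $\im q$.

Near a pole, $\Psi$ would take the values $ix$, for arbitrarily large $x$, at
bounded nonreal points. This is impossible since
$|\kappa(ix)|\ge a(x)\to\infty$. So $\Psi$ is entire and preserves the upper and
lower half planes, and hence it is affine. As $\sigma(0+)=0$, we get
$\sigma(p)=cp^2$. Then $K$ is constant and $N\equiv0$, which we excluded.

Thus $F_0=0$. Let $\re z\ge2$ and move the path in $F_0(\kappa(z))$ to
$\re s=1$. The only pole is $s=z$, so
\[
H(z)=-\frac{\kappa(z)\kappa'(z)}{\pi i}\int_{\re s=1}
\frac{H(s)}{\kappa(s)^2-\kappa(z)^2}\dd s\,.
\]
Here $|s-z|\ge1$. By \eqref{eq:quot}, $1/|\kappa(s)-\kappa(z)|$ is polynomially
bounded, and so is $H(z)$. Hence $h=0$ on $[0,T]$. Letting $r\to0$ we get
$u(0,t)=0$ on $[0,T]$. Now
$\hat u(0,s)=P(\kappa^2)\langle\hat w,\varphi\rangle$, and $1/P(\kappa^2)$ is
bounded on a right half plane. So $\langle w(t),\varphi\rangle=0$ on $[0,T]$.

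\paragraph{Step 4: $w$ vanishes on $\Omega\times[0,T]$ and $f=0$.}
Suppose that $w$ vanishes for $t\le T$ on a neighbourhood of $x_0$, and that the
closed ball with centre $x_0$ and radius $r_0$ lies in $\Omega$. Let $\varphi$ be
a mollifier concentrated close to $x_0$, and now put
$u(x,t)=\langle w(t),\varphi(\cdot-x)\rangle$ for $|x|\le r_0$.

Let $h$ be the mean of a derivative $\partial_x^\alpha u$ on a sphere
$|x|=r\le r_0$. The mean value formula for $\Delta-\kappa^2$ gives
\[
|\hat h(s)|\le e^{r\re\kappa(s)}\,|\partial_x^\alpha\hat u(0,s)|\,.
\]
So $|\hat h(s)|\le e^{-Ts+o(s)}$ for real $s\to\infty$. Since $\hat h$ is bounded
on $\re s\ge1$, the Phragm\'en--Lindel\"of theorem shows that $e^{T's}\hat h$ is
bounded there for every $T'<T$. Thus $h=0$ on $[0,T]$.

We conclude by a classical argument on spherical means. For $t\le T$, every
$\alpha$ and every smooth $\phi$ supported in $(-\infty,r_0^2)$, we have just
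proved that $\int u\,\partial^\alpha[\phi(|x|^2)]\dd x=0$. Induction on
$|\alpha|$ gives $\int u\,x^\alpha\phi(|x|^2)\dd x=0$. So $u=0$ for $|x|<r_0$, and
$w$ vanishes on the whole ball. Since $\Omega$ is connected, $w=0$ on
$\Omega\times[0,T]$.

The function $s^{-3}\hat w(s)$ is the transform of a continuous
$L^2(\Omega)$-valued function, which vanishes on $[0,T]$. Hence
$e^{sT}\hat f_n=(\kappa^2+\lambda_n^2)e^{sT}\hat w_n$ is polynomially bounded on a
right half plane, and $f_n=0$ on $(0,T)$ for every $n$. The harmonic extension is
injective, so $f=0$. Theorem~\ref{teo:inf} is proved.

\medskip

\noindent{\bf Remark:}
One integral separates Theorem~\ref{teo:main} from Theorem~\ref{teo:inf}. If the
speed is finite, then $\sigma(y)\le y$ and $\int^\infty a(\sigma(y))y^{-2}\dd y$
converges by \eqref{eq:a}. This is the condition which provides the cut-off
functions of the class $\cG$. If the speed is infinite, the same integral
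diverges by \eqref{eq:div}, however slowly $N(t)$ grows as $t\to0$.

\end{document}
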